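# A Nearly Optimal First Order Inclusion Function: Kite – The Case of Many Coupled Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how good a lower bound for a function of $n$ variables can be if it is derived from function values and gradient ranges on boxes. The answer is an explicit number $R$, which for bilinear functions is the roof dual (McCormick) bound. It holds for quadratic functions, and to leading order for $C^2$ functions on small boxes, when the off-diagonal part of the Hessian has effective degree $d\gg\ln^2 n$. Given tight gradient enclosures, a multidimensional kite reaches $R$ with $O(n)$ evaluations, up to any fixed fraction of the second order error scale. Conversely, on every single such function, no adaptive method with $e^{o(d)}$ evaluations exceeds $R$ by a fixed fraction of this scale, whatever centers, subdivisions and pruning steps it uses. An exponential lower bound follows for verifying a minimizer whose Hessian is dense and far from scaled diagonal dominance.

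**Keywords:** inclusion function, interval global optimization, centered form, kite, roof duality, information complexity.

## 1. Introduction

Consider the problem

$$f^*=\min_{x\in X}f(x),$$

where $X\subset\mathbb R^n$ is a box with positive radii $r_1,\dots,r_n$, $n\ge2$, and $f\in C^2(X)$. Interval methods need guaranteed lower bounds for $f^*$. In one variable, Vinkó, Lagouanelle and Csendes [17] improved the classical bounds by using three mean value forms at once, a construction they called the kite. The aim of this paper is to find out how far such simultaneous usage can be taken in many variables, and whether any other use of the same information can do better.

Subboxes $Y,Z\subseteq X$ may be degenerate. The midpoint and the radius vector of $Y$ are $m$ and $\rho$, and $\mathrm w$ is the width of an interval. Partial derivatives are written $\partial_if$ and $\partial_{ij}f$. The vector $\sigma$ is uniformly distributed in $\{-1,1\}^n$. Products such as $\sigma\rho$, and inequalities between vectors, are componentwise.

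*Definition 1.* An *evaluation* returns either $f(c)$ for a point $c\in X$, or the exact ranges $\partial_1f(Z),\dots,\partial_nf(Z)$ for a box $Z\subseteq X$. A *first order method* is a deterministic algorithm that accesses $f$ only through adaptively chosen evaluations, and whose output is at most $f^*$ for every $f\in C^2(X)$ on which it stops.

Computation between evaluations is free. A complete branch-and-bound run with centered forms, monotonicity tests and derivative based pruning is a first order method. Interval Hessians, and techniques that read the expression of $f$, are outside the model.

Put $K_{ij}=\min_X|\partial_{ij}f|$ for $i\ne j$, and $K_{ii}=0$.

*Definition 2.* The *roof value* of $f$ on $X$ is $R=\min_{Y\subseteq X}\Phi(Y)$, where

$$\Phi(Y)=\mathbb E f(m+\sigma\rho)-\sum_{i<j}K_{ij}\rho_i\rho_j .$$

Errors are measured by

$$B=\sum_{i,j}r_ir_j\max_X|\partial_{ij}f|,\qquad \omega=\sum_{i<j}r_ir_j\,\mathrm w(\partial_{ij}f(X)).$$

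The number $B$ is the scale of the error of the centered form. The number $\omega$ vanishes if $f$ is a quadratic plus a separable function. It is $o(B)$ when a box of fixed shape shrinks to a point with nonzero Hessian.

For a nonzero symmetric matrix $k\ge0$ with zero diagonal let

$$S_1=\sum_{i,j}k_{ij},\quad S_2=\sum_i\Big(\sum_jk_{ij}^2\Big)^{1/2},\quad d=\frac{S_1^2}{S_2^2},\quad \varepsilon_N=\frac{25\sqrt{\ln n}}{d^{1/4}}+3\sqrt{\frac{\ln N}{d}}. \tag{1}$$

Unless stated otherwise, $k_{ij}=K_{ij}r_ir_j$, so that $S_1\le B$. We call $d\in[1,n-1]$ the *effective degree*. If each variable is coupled equally strongly to a fixed number of others, then $d$ is that number.

We prove two results.

- For each integer $p\ge1$, a kite with $O(np^3\ln(p+1))$ evaluations gives a lower bound of at least $R-2B/p-4\omega$ (Theorem 1).
- If $K\ne0$, no first order method with $N$ evaluations returns more than $R+\varepsilon_NS_1$ (Theorem 2).

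The two bounds agree up to $(2/p+o(1))B$ when $\omega=o(B)$ and $\ln^2n+\ln N=o(d)$. They hold for each individual $f$, not just in the worst case.

## 2. Centered forms and related bounds

### 2.1. Mean value forms

Let $F'$ be an inclusion function of the gradient and $F_i'(X)=[L_i,U_i]$. Each center $c\in X$ gives the minorant

$$f(x)\ge f(c)+\sum_i\min\{L_i(x_i-c_i),\,U_i(x_i-c_i)\}. \tag{2}$$

Baumann [4] found the best single center. Linear boundary value forms [14, 15] combine several vertex centers. The kite [17] combines both endpoints of an interval with an inner point, and it was applied componentwise in [18].

Hansen's *componentwise form* [11] replaces $[L_i,U_i]$ in (2) by $F_i'(X_1,\dots,X_i,c_{i+1},\dots,c_n)$. Araya, Trombettoni and Neveu [1] use it simultaneously at two opposite vertices. These are the constructions closest to ours.

### 2.2. Roof duality

Let $f$ be quadratic with Hessian $A$. Let $\langle A\rangle$ have diagonal entries $A_{ii}$ and off-diagonal entries $-|A_{ij}|$. Then

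$$\Phi(Y)=f(m)+\tfrac12\rho^T\langle A\rangle\rho . \tag{3}$$

If the diagonal is zero, $\Phi$ is affine in each pair $(m_i,\rho_i)$ and is minimized at a face of $X$. Faces correspond to the half-integral points of the standard linearization, so $R$ is the roof dual bound of Hammer, Hansen and Simeone [10]. In general, $\Phi$ is a continuous version of the doubled function of roof duality [13].

### 2.3. Known limitations

Hertling [12] showed that interval evaluation of formulas in the four arithmetic operations cannot in general converge faster than quadratically. Forms of higher order use further information; see [20]. Analyses of the cluster effect [8, 19] count boxes in terms of the order and the prefactor of a given bounding scheme. Our question is which prefactor can be achieved at all.

Instance dependent lower bounds for certified Lipschitz optimization hide a bump between the sample points [3]. Our perturbation must also preserve exact gradient ranges on boxes that contain it. A link between linear relaxations and oracle lower bounds is known from the symmetry gap technique [9], which constructs hard instances for value oracles.

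## 3. The multidimensional kite inclusion function

In this section the enclosures may be inexact. We assume

$$\partial_if(Z)\subseteq F_i'(Z)\subseteq\partial_if(Z)+[-\delta_i,\delta_i]\qquad(Z\subseteq X)$$

and put $\delta=\sum_ir_i\delta_i$. If $F'$ converges quadratically, $\delta$ is of third order in the size of $X$. By intersecting, we may assume $F_i'(Z)\subseteq F_i'(X)$. The numbers $R,B,\omega,\delta$ are unchanged when coordinates are shifted and rescaled, so we take $X=[-1,1]^n$.

### 3.1. Mean value forms on nested boxes

Let $h=2/p$ and $\Gamma=\{-1,-1+h,\dots,1\}$. A *cell* is an interval between neighboring points of $\Gamma$. A *chain* with center $c\in\Gamma^n$ is a sequence of boxes

$$\{c\}=Y^0\subset Y^1\subset\dots\subset Y^{np}=X$$

in which each step adds one cell to one side.

If step $k$ adds the cell $J$ to side $i$, let $Z^k$ be $Y^k$ with its $i$th side replaced by $J$. Let $u_i$ be the continuous piecewise linear function with $u_i(c_i)=0$ whose slope on $J$ is $\min F_i'(Z^k)$ if $J$ lies to the right of $c_i$, and $\max F_i'(Z^k)$ otherwise. The *form* of the chain is

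$$\ell(x)=f(c)+\sum_iu_i(x_i).$$

**PROPOSITION 1.** *The inequality $\ell\le f$ holds on $X$.*

*Proof.* Let $y^k$ be the point of $Y^k$ nearest to $x$, so that $y^0=c$ and $y^{np}=x$. If $y^k\ne y^{k-1}$, these points differ only in the coordinate $i$ of step $k$. The segment from $y^{k-1}$ to $y^k$ lies in $Z^k$ and leads away from $c_i$. The mean value theorem gives $f(y^k)-f(y^{k-1})\ge\ell(y^k)-\ell(y^{k-1})$. Now sum over $k$. □

For $p=1$ these are componentwise forms with vertex centers. In one variable, chains started at the two endpoints and at an inner point refine the three minorants of the original kite.

### 3.2. Choice of the center and the chain

Let $\mu_1,\dots,\mu_n$ be probability distributions on $\Gamma$, with product $\mu$. Choose a median $c_i$ of each $\mu_i$. The *weight* of a cell of side $i$ is the $\mu_i$-probability that the cell lies between $c_i$ and $x_i$. Weights are at most $1/2$ and do not increase away from $c_i$.

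Adding the cells in order of nonincreasing weight, with nearer cells first in ties, gives the *chain adapted to $\mu$*. This is the sorting rule of the Lovász extension; compare [2, 13].

**LEMMA 1.** *The form of the chain adapted to $\mu$ satisfies*

$$\mathbb E_\mu\ell\ge R-B/p-4\omega-\delta .$$

*Proof.* For $i\ne j$ let $A_{ij}$ be the value of $\partial_{ij}f$ on $X$ of least modulus, so that $|A_{ij}|=K_{ij}$. Let $\omega_{ij}=\mathrm w(\partial_{ij}f(X))$. With the unit vectors $e_i$ put

$$\varphi_i(t)=f(te_i)-f(0),\qquad q(x)=f(0)+\sum_i\varphi_i(x_i)+\sum_{i<j}A_{ij}x_ix_j .$$

The difference $f-q$ vanishes on the coordinate axes. Hence $|\partial_i(f-q)(x)|\le\sum_{j\ne i}\omega_{ij}|x_j|$. Integrating from the origin, one coordinate at a time, gives $|f-q|\le\omega$. Thus $\Phi$ differs by at most $\omega$ from

$$\Phi_q(Y)=f(0)+\sum_i\frac{\varphi_i(m_i-\rho_i)+\varphi_i(m_i+\rho_i)}2+\sum_{i<j}(A_{ij}m_im_j-K_{ij}\rho_i\rho_j).$$

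Let $M_i=\max_X|\partial_{ii}f|$. If step $k$ adds $[b,b+h]$ on the right of side $i$, both $m_i$ and $\rho_i$ grow by $h/2$. Therefore

$$\begin{aligned}2\big(\Phi_q(Y^k)-\Phi_q(Y^{k-1})\big)&=\varphi_i(b+h)-\varphi_i(b)+h\sum_{j\ne i}(A_{ij}m_j-K_{ij}\rho_j)\\&\le h\min_{Z^k}\partial_iq+h^2M_i/2 .\end{aligned}$$

For a step to the left, the same calculation gives the bound $-h\max_{Z^k}\partial_iq+h^2M_i/2$. Let $\eta_k$ be the increment of $u_i$ across the cell of step $k$, taken away from $c_i$. In both cases

$$\frac{\eta_k}2\ge\Phi_q(Y^k)-\Phi_q(Y^{k-1})-\frac1p\Big(\sum_{j\ne i}\omega_{ij}+\delta_i+\frac{M_i}p\Big).$$

Each side has $p$ cells, so the error terms total at most $2\omega+\delta+B/p$. Also $f(c)\ge\Phi_q(Y^0)-\omega$ and $\Phi_q(Y^k)\ge R-\omega$. Consequently, for $0\le k\le np$,

$$f(c)+\tfrac12(\eta_1+\dots+\eta_k)\ge R-B/p-4\omega-\delta . \tag{4}$$

Let $\lambda_k$ be the weight of the cell of step $k$, and put $\lambda_0=1/2$ and $\lambda_{np+1}=0$. Summation by parts gives

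$$\mathbb E_\mu\ell=f(c)+\sum_{k=1}^{np}\lambda_k\eta_k=\sum_{k=0}^{np}2(\lambda_k-\lambda_{k+1})\Big(f(c)+\tfrac12(\eta_1+\dots+\eta_k)\Big).$$

This is a convex combination of the left hand sides of (4). □

### 3.3. The kite algorithm

Each new chain is adapted to the places where the earlier forms are low.

**Algorithm 1** Multidimensional kite

*Step 1.* Compute $F_i'(X)=[L_i,U_i]$ for all $i$, and set $T=\lceil8p^2\ln(p+1)\rceil$. Perform Steps 2 and 3 for $t=1,\dots,T$.

*Step 2.* If $L_i\ge0$, let $\mu_i^t$ be the point mass at $-1$. Otherwise, if $U_i\le0$, let it be the point mass at $1$. In the remaining case let

$$\mu_i^t(x)\ \propto\ \exp\Big(-\frac{\sqrt{8\ln(p+1)/T}}{2(U_i-L_i)}\sum_{s<t}u_i^s(x)\Big),\qquad x\in\Gamma .$$

*Step 3.* Compute the form $\ell^t=f(c^t)+\sum_iu_i^t$ of the chain adapted to $\mu^t$.

*Step 4.* Return $\displaystyle\underline F_K=\frac1T\Big(\sum_tf(c^t)+\sum_i\min_{x\in\Gamma}\sum_tu_i^t(x)\Big)$.

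**THEOREM 1.** *Besides $F'(X)$, Algorithm 1 uses $T$ function values and $npT$ enclosures of single partial derivatives. Its output satisfies*

$$R-2B/p-4\omega-2\delta\ \le\ \underline F_K\ \le\ f^* .$$

*Proof.* The output is the minimum over $X$ of the average of the $\ell^t$. Proposition 1 gives the right inequality.

For the left one we use the regret bound for exponential weights [6, Theorem 2.2]. Suppose that in each of $T$ rounds the losses of $M$ actions lie in an interval of length $D$. With rate $D^{-1}\sqrt{8\ln M/T}$, the average expected loss exceeds that of the best action by at most $D\sqrt{\ln M/(2T)}$.

If $L_i<0<U_i$, this applies to the losses $u_i^t$ with $M=p+1$ and $D=2(U_i-L_i)$, and the excess is at most $(U_i-L_i)/(2p)$. In the other cases $\mu_i^t$ sits at a common minimizer of all $u_i^t$, and the excess is zero. Since $\sum_i(U_i-L_i)\le2(B+\delta)$, we obtain

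$$\underline F_K\ge\frac1T\sum_t\mathbb E_{\mu^t}\ell^t-\frac{B+\delta}p .$$

Lemma 1 completes the proof. □

The averaged form is separable, so it also prunes without further evaluations. A value of $x_i$ can be deleted when the minimum over the other variables exceeds a known upper bound for $f^*$. An upper bound for the range of $f$ is obtained by running the algorithm on $-f$.

## 4. Optimality of the kite

We shall lower $f$ at a random vertex of a subbox without changing any reply that a method has received. The admissible depth is given by a shortest path problem, which we treat first.

### 4.1. A shortest path estimate

Let $k$ be any matrix as in (1), and let $V\subset[-1,1]^n$ satisfy $1\le|V|\le2nN$. For a sign vector $\sigma$ put

$$D_i(z)=\min_{v\in V}\sum_jk_{ij}(z_j-\sigma_jv_j)_+ ,$$

where $t_+=\max\{t,0\}$. This function is nondecreasing in $z$ and does not depend on $z_i$.

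From now on $h=1/n$. A *path* starts at $-\mathbf 1$ and increases one coordinate by $h$ in each step. A step from $z$ in direction $i$ costs $hD_i(z)$. Let $\Psi_\sigma(z)$ be the least cost of a path to $z\in h\mathbb Z^n\cap[-1,1]^n$.

**LEMMA 2.** $\ \mathbb E\Psi_\sigma(\mathbf 1)\ge\frac12S_1-22\sqrt{S_1S_2\ln n}-3S_2\sqrt{\ln N}$.

The difficulty is that the cheapest path depends on $\sigma$. We condition on a small random part of it. This device comes from correlation rounding [16], and was used for graphs of high degree in [5].

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. We use Pinsker's inequality [7] in the following form. Replacing the joint law of two random variables by the product of their marginals changes the expectation of a function with values in $[-1,1]$ by at most $\sqrt{2I}$. By Jensen's inequality, the same holds for conditional laws and conditional information.

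*Proof.* Number the coordinates so that the row sums $s_j=\sum_ik_{ij}$ are nonincreasing. Put $\Lambda=\ln(2n^2)$ and $\pi=S_2/S_1\in(0,1]$.

(i) *Random times.* For each $\sigma$ fix a cheapest path $z^0,\dots,z^{2n^2}$ to $\mathbf 1$. Each coordinate $j$ is increased in exactly $2n$ steps. Given $\sigma$, choose the number $\tau_j$ of one of these steps uniformly, independently for different $j$. Then

$$z_j^t=2\Pr(\tau_j\le t\mid\sigma)-1. \tag{5}$$

Let $v^i\in V$ attain the minimum in $D_i(z^{\tau_i})$, with a fixed rule for ties, and put $\xi_i=(\tau_i,v^i)$. Since $2nh=2$,

$$\mathbb E\Psi_\sigma(\mathbf 1)=2\sum_{i\ne j}k_{ij}\,\mathbb E(z_j^{\tau_i}-\sigma_jv_j^i)_+ . \tag{6}$$

Let $Q$ contain each index with probability $\pi$, independently of the other indices and of everything above. Let $W_j$ consist of $Q$ and the times $\tau_l$ with $l\in Q$, $l<j$. Thus $W_j$ is a function of $W_{j+1}$. Define

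$$\alpha_{ij}=I(\tau_i;\tau_j\mid W_{\min\{i,j\}}),\quad \beta_j=I(\sigma_j;W_j\mid\sigma_{<j}),\quad\gamma_{ij}=I(\sigma_j;\xi_i\mid\sigma_{<j},W_j).$$

(ii) *One pair of coordinates.* Fix $i\ne j$ and write $W=W_{\min\{i,j\}}$. For $l\in\{i,j\}$ let

$$G_l(t)=\Pr(\tau_l\le t\mid W),\qquad\widehat G_l=(2G_l-1)_+ .$$

Let $w$ be the indicator of $G_j(\tau_i)>1/2$. Then

$$\mathbb E(z_j^{\tau_i}-\sigma_jv_j^i)_+\ge\mathbb E[wz_j^{\tau_i}]-\mathbb E[wv_j^i\sigma_j].$$

Given $\sigma$, the time $\tau_j$ is independent of $(W,\tau_i)$. So (5), followed by Pinsker's inequality conditional on $W$, gives

$$\mathbb E[wz_j^{\tau_i}]=\mathbb E\big[w\,(2\cdot1_{\tau_j\le\tau_i}-1)\big]\ge\mathbb E\widehat G_j(\tau_i)-\sqrt{2\alpha_{ij}} .$$

Next, $wv_j^i$ is a function of $(W_j,\xi_i)$ of modulus at most one, and $\mathbb E\sigma_j=0$. The signs are independent, so

$$I(\sigma_j;W_j,\xi_i)\le I(\sigma_j;\sigma_{<j},W_j,\xi_i)=\beta_j+\gamma_{ij}.$$

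Pinsker's inequality gives $\mathbb E[wv_j^i\sigma_j]\le\sqrt{2\beta_j}+\sqrt{2\gamma_{ij}}$.

Finally, $\widehat G_l$ is a distribution function whose jumps are at most twice those of $G_l$. Given $W$, let $\hat\tau_i,\hat\tau_j$ be independent with distribution functions $\widehat G_i,\widehat G_j$. Then

$$\mathbb E\big[\widehat G_j(\tau_i)+\widehat G_i(\tau_j)\big]\ge\tfrac12\big(\Pr(\hat\tau_j\le\hat\tau_i)+\Pr(\hat\tau_i\le\hat\tau_j)\big)\ge\tfrac12 .$$

The pairs $(i,j)$ and $(j,i)$ use the same $W$, and $k$ is symmetric. Hence (6) yields

$$\mathbb E\Psi_\sigma(\mathbf 1)\ge\frac{S_1}2-2\sum_{i\ne j}k_{ij}\big(\sqrt{2\alpha_{ij}}+\sqrt{2\beta_j}+\sqrt{2\gamma_{ij}}\big). \tag{7}$$

(iii) *The terms $\alpha$.* For fixed $i$ and a fixed set $Q$, the chain rule gives

$$\sum_{j\in Q,\ j<i}I\big(\tau_i;\tau_j\mid(\tau_l)_{l\in Q,\,l<j}\big)\le H(\tau_i)\le\Lambda .$$

The information in the $j$th term depends on $Q$ only through $Q\cap[1,j)$, which is independent of the event $j\in Q$. Averaging over $Q$ gives $\pi\sum_{j<i}\alpha_{ij}\le\Lambda$. By symmetry and the Cauchy–Schwarz inequality,

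$$\sum_{i\ne j}k_{ij}\sqrt{2\alpha_{ij}}\le2S_2\sqrt{2\Lambda/\pi}.$$

(iv) *The terms $\beta$.* Since $Q$ is independent of $\sigma$, for every $l$ we have

$$\sum_{j\le l}\beta_j\le\sum_{j\le l}I(\sigma_j;W_l\mid\sigma_{<j})=I(\sigma_{\le l};W_l)\le H(W_l\mid Q)\le\pi l\Lambda .$$

Hence $\sum_{j\le l}\sqrt{2\beta_j}\le l\sqrt{2\pi\Lambda}$. The $s_j$ are nonincreasing, so summation by parts gives

$$\sum_js_j\sqrt{2\beta_j}\le S_1\sqrt{2\pi\Lambda}.$$

(v) *The terms $\gamma$.* We have $\gamma_{ij}\le H(\xi_i\mid\sigma_{<j},W_j)-H(\xi_i\mid\sigma_{\le j},W_{j+1})$. These differences telescope, so

$$\sum_j\gamma_{ij}\le H(\xi_i)\le\Lambda+\ln|V|\le2\Lambda+\ln N .$$

Thus $\sum_{i\ne j}k_{ij}\sqrt{2\gamma_{ij}}\le S_2\sqrt{4\Lambda+2\ln N}$.

With $\pi=S_2/S_1$ and $S_2\le S_1$, the amount subtracted in (7) is at most

$$(6\sqrt2+4)\sqrt{\Lambda S_1S_2}+2\sqrt2\,S_2\sqrt{\ln N}.$$

The lemma follows from $\Lambda\le3\ln n$. □

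### 4.2. Perturbations that no evaluation detects

**LEMMA 3.** *Let $K\ge0$ be any nonzero symmetric matrix with zero diagonal, $Y$ a box with $\rho>0$, and $V\subset\mathbb R^n$ a set with $1\le|V|\le2nN$. There are nonnegative functions $\psi_\sigma\in C^\infty(\mathbb R^n)$ with the following properties.*

*(a) $\psi_\sigma$ vanishes in a neighborhood of $V$.*

*(b) For all $y$, all $i$ and all $v\in V$,*

$$|\partial_i\psi_\sigma(y)|\le\min\Big\{\sum_jK_{ij}|y_j-v_j|,\ 2\sum_jK_{ij}\rho_j\Big\}.$$

*(c) $\mathbb E\psi_\sigma(m+\sigma\rho)\ge(\frac12-\varepsilon_N)S_1$, where (1) is formed with $k_{ij}=K_{ij}\rho_i\rho_j$.*

*Proof.* After shifting and rescaling, $Y=[-1,1]^n$ and $K=k$. Let $P$ be the nearest point projection onto $Y$. It acts coordinatewise, and in each coordinate it is odd, nondecreasing and 1-Lipschitz. Define $D_i$ and $\Psi_\sigma$ with the set $P(V)$, and extend $\Psi_\sigma$ to $h\mathbb Z^n$ by $\Psi_\sigma(z)=\Psi_\sigma(Pz)$. Then

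$$0\le\Psi_\sigma(z+he_i)-\Psi_\sigma(z)\le hD_i(Pz). \tag{8}$$

For the right inequality, append a step to a cheapest path. For the left one, replace every point of a path to $P(z+he_i)$ by its componentwise minimum with $Pz$ and remove repetitions. By monotonicity, this does not increase the cost.

Moreover, $\Psi_\sigma(z)=0$ if $z\le\sigma v$ for some $v\in V$, since all steps on a path to $Pz$ are then free.

Let $\lfloor\cdot\rfloor$ round down to $h\mathbb Z^n$. Let $\zeta$ be uniform on $[0,h]^n$, and let $\zeta'$ be independent with a smooth density supported in $[h/2,h]^n$. Put

$$\psi_\sigma(y)=\mathbb E_{\zeta,\zeta'}\Psi_\sigma(\lfloor\sigma y-\zeta-\zeta'\rfloor).$$

This function is smooth and nonnegative. It vanishes when $\sigma y\le\sigma v+\frac h2\mathbf 1$ for some $v\in V$, which gives (a).

The function $z\mapsto\mathbb E_\zeta\Psi_\sigma(\lfloor z-\zeta\rfloor)$ is continuous and piecewise multilinear. Its $i$th derivative is an average of differences (8), divided by $h$, at lattice points below $z$. It therefore lies in $[0,D_i(Pz)]$. Averaging over $\zeta'\ge0$ preserves this bound, so $|\partial_i\psi_\sigma(y)|\le D_i(P(\sigma y))$. This implies (b).

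Finally, (8) and $D_i\le2\sum_jk_{ij}$ on $Y$ give

$$\psi_\sigma(\sigma)\ge\Psi_\sigma((1-2h)\mathbf 1)\ge\Psi_\sigma(\mathbf 1)-4S_1/n .$$

From $S_2\le S_1\le\sqrt{n-1}\,S_2$ we get $4S_1/n\le2S_2\le3\sqrt{S_1S_2\ln n}$. Now (c) follows from Lemma 2, because

$$\varepsilon_NS_1=25\sqrt{S_1S_2\ln n}+3S_2\sqrt{\ln N}. \tag{9}$$

□

**THEOREM 2.** *Let $f\in C^2(X)$ and $K\ne0$. If a first order method stops on $f$ after at most $N\ge1$ evaluations, then its output is at most $R+\varepsilon_NS_1$.*

*Proof.* Run the method on $f$. Put into $V$ each point at which a value was requested. For each requested box $Z$ and each $i$, also put into $V$ one maximizer and one minimizer of $\partial_if$ on $Z$. Then $|V|\le2nN$, and we may assume that $V$ is nonempty.

Let $v$ be such a maximizer. If $K_{ij}>0$, then $\partial_{ij}f$ has constant sign on $X$. So $v_j$ is the endpoint of $Z_j$ toward which $\partial_if$ increases. Starting at any $y\in Z$, move these coordinates to $v_j$ one at a time. The point stays in $Z$, and therefore

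$$\partial_if(y)+\sum_jK_{ij}|y_j-v_j|\le\max\partial_if(Z). \tag{10}$$

The corresponding inequality holds for the minimizer.

Take any $Y\subseteq X$ with $\rho>0$, and put $g_\sigma=f-\psi_\sigma$ with $\psi_\sigma$ from Lemma 3. Property (b) and (10) give $\partial_ig_\sigma(Z)\subseteq\partial_if(Z)$ for each requested box. By (a), both endpoints are attained, so the ranges are equal. The requested values also agree.

The method therefore has the same run on every $g_\sigma$ as on $f$, and its output is at most $g_\sigma(m+\sigma\rho)$. Average over $\sigma$ and use (c). The right hand side of (9) is nondecreasing in the entries of $k$, and $\rho\le r$. Hence the output is at most $\Phi(Y)+\varepsilon_NS_1$, with the error term formed on $X$. By continuity, the infimum of $\Phi(Y)$ over boxes with $\rho>0$ is $R$. □

Wider enclosures that are valid for $f$ are also valid for $g_\sigma$. So the theorem covers every method that relies only on the validity of its gradient enclosures. By (a), it also survives if the Hessian is supplied at each requested point.

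**COROLLARY 1.** *If $K\ne0$, no first order method with $N$ evaluations improves on Algorithm 1 by more than $(2/p+\varepsilon_N)B+4\omega+2\delta$.*

*Remark.* Overestimation of first order can be included when it is symmetric. Suppose that the mixed derivatives are constants $A_{ij}$, and that for a box $Z$ with midpoint $m$ and radii $\rho$

$$F_i'(Z)=\partial_if(Z)+\sum_j\Delta_{ij}\rho_j[-1,1],$$

where $\Delta\ge0$ is symmetric with zero diagonal. Use $K_{ij}=|A_{ij}|+\Delta_{ij}$ for $i\ne j$, and add $r^T\Delta r$ to $B$. The proof of Theorem 1 then applies with $\omega=\delta=0$.

For Theorem 2, use the points with $v_j=m_j\pm A_{ij}\rho_j/K_{ij}$ where $K_{ij}>0$, and $v_j=m_j$ elsewhere. The inequality $K_{ij}\rho_j-A_{ij}t\ge|K_{ij}t-A_{ij}\rho_j|$ for $|t|\le\rho_j$ replaces (10), and shows that the requested enclosures remain valid for $g_\sigma$. Thus the modified $R$ plays the same role for methods that use these enclosures.

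### 4.3. The cost of verifying a minimizer

The perturbation can be localized. This gives a lower bound for complete optimization runs, in which only the Hessian at the minimizer matters.

**COROLLARY 2.** *Let $x^*$ be an interior global minimizer of $f\in C^2(X)$ whose Hessian $A$ has no zero off-diagonal entry. Let $\rho>0$, and form (1) with $k_{ij}=|A_{ij}|\rho_i\rho_j$ for $i\ne j$. Suppose that for some $\theta>0$*

$$\rho^T\langle A\rangle\rho\le-\theta S_1\qquad\text{and}\qquad d\ge(100/\theta)^4\ln^2n .$$

*Then there is $\epsilon>0$ such that every first order method needs at least $\exp(\theta^2d/144)$ evaluations on $f$ to return a bound of at least $f^*-\epsilon$.*

*Proof.* Let $N$ be the largest integer strictly below $\exp(\theta^2d/144)$. Then $\varepsilon_N<\theta/2$, so we can choose $0<\kappa<\kappa'<1$ with

$$a:=\kappa(\tfrac12-\varepsilon_N)S_1-\tfrac12\sum_iA_{ii}\rho_i^2>0 .$$

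Choose a box $X'\subseteq X$ around $x^*$ on which $|\partial_{ij}f|\ge\kappa'|A_{ij}|$ for $i\ne j$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $X'$ and equal to one near $x^*$.

For a run with at most $N$ evaluations, form $V$ as before, using the nonempty boxes $Z\cap X'$ in place of $Z$. Apply Lemma 3 with the off-diagonal entries $\kappa|A_{ij}|$, midpoint $x^*$ and radii $t\rho$.

By (a) and (b), $\psi_\sigma$ vanishes on the line through each $v\in V$ in direction $e_i$, and its gradient is $O(t)$. Hence $\psi_\sigma(y)\le O(t)\sum_{j\ne i}|y_j-v_j|$, uniformly in $V$ and $\sigma$. No $A_{ij}$ with $i\ne j$ is zero, so for all small $t$

$$|\partial_i(\chi\psi_\sigma)(y)|\le\kappa'\sum_{j\ne i}|A_{ij}||y_j-v_j| .$$

As in Theorem 2, $f-\chi\psi_\sigma$ has the same gradient ranges as $f$ on each $Z\cap X'$. It equals $f$ on $V$ and outside $X'$, so all replies agree. By (c) and Taylor's formula, the output is at most $f^*-at^2+o(t^2)$, uniformly in $V$. Fix a sufficiently small $t$ and take $\epsilon=at^2/2$. □

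## 5. Examples

Let $n$ be a large power of two and $X=[-1,1]^n$. Let $C$ be the Sylvester–Hadamard matrix with its diagonal set to zero. It is symmetric, its off-diagonal entries are $\pm1$, and $\|C\|_2\le\sqrt n+1$. All gradient ranges below are exact, $\omega=0$ and $d=n-1$.

### 5.1. Comparison with the earlier forms

Let

$$f(x)=\frac12\sum_ix_i+\frac{x^TCx}{2(n-1)}.$$

The quadratic part is $O(\sqrt n)$, so $f^*=-n/2+O(\sqrt n)$, while $B=n$. For any $N$ points $c\in X$ we have the standard estimate $\mathbb E\max_c\sigma^Tc\le\sqrt{2n\ln N}$.

The minorant (2) equals $\frac12\sum_ix_i-\|x-c\|_1+O(\sqrt n)$. Testing at $x=\sigma$ shows that $e^{o(n)}$ centers, used simultaneously, give at most $-n+o(n)$.

Now fix any order of the variables. The triangular part of $C$ has norm $O(\sqrt n\ln n)$, as one sees by splitting it into dyadic blocks. So the componentwise minorant equals

$$\frac12\sum_ix_i-\sum_i\frac{i-1}{n-1}|x_i-c_i|+o(n).$$

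Take $x_i=-1$ for $i\le n/2$ and random signs for the other coordinates. This shows that $e^{o(n)}$ centers give at most $-5n/8+o(n)$.

Finally, with $t=\sum_i\rho_i\le n$, formula (3) gives

$$\Phi(Y)\ge-\frac{n-t}2-\frac{t^2}{2n}-O(\sqrt n)\ge-\frac n2-O(\sqrt n).$$

Theorem 1 then gives the last row of the following table.

| Method | $f^*$ minus the lower bound |
|---|---|
| Forms (2), $e^{o(n)}$ centers | at least $n/2-o(n)$ |
| Componentwise forms, one order, $e^{o(n)}$ centers | at least $n/8-o(n)$ |
| Algorithm 1 | at most $2n/p+o(n)$ |

### 5.2. A threshold for convex quadratics

Fix $\lambda>0$, and let $f(x)=\frac12x^TAx$ with $A=I+\lambda C/(n-1)$. The condition number of $A$ tends to one, and $f^*=0$.

If $\lambda\le1$, then $\langle A\rangle$ is positive semidefinite and $R=0$. Algorithm 1 certifies $f^*\ge-4n/p$ with $O(np^3\ln(p+1))$ evaluations.

If $\lambda>1$, then $R\le\Phi(X)=-(\lambda-1)n/2$ and $S_1=\lambda n$. By Theorem 2, certifying even $f^*\ge-(\lambda-1)n/4$ takes $e^{\Omega(n)}$ evaluations.

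### 5.3. The dependence on the number of evaluations

Let $f(x)=\frac12x^TCx$, so that $S_1=n(n-1)$ and $R\le-S_1/2$. The average of the componentwise minorants for an order and its reverse is

$$\tfrac12c^TCx-\tfrac{n-1}2\|x-c\|_1 .$$

Let $\sqrt{\ln n/n}\le\theta\le1$, with $\theta n$ an even integer. A random vertex has inner product $\theta n$ with a given vertex with probability at least $e^{-n\theta^2}/(n+1)$. By the union bound, there are $O(n^2e^{n\theta^2})$ vertex centers such that each vertex is within $\ell_1$ distance $(1-\theta)n$ of one of them. Add the center $0$.

Every $x\in X$ either has $\|x\|_1\le(1-\theta/2)n$ or is within $\theta n/2$ of a vertex. So it is within $(1-\theta/2)n$ of a center. Thus $N=O(n^3e^{n\theta^2})$ evaluations give a lower bound of at least

$$R+\theta S_1/4-O(n^{3/2})\ \ge\ R+\Omega\big(S_1\sqrt{\ln N/d}\big).$$

The second term of $\varepsilon_N$ therefore has the correct order. In particular, the condition $\ln N=o(d)$ cannot be weakened to $\ln N=O(d)$.

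## 6. Summary

Suppose that the mixed derivatives vary little over the box, the effective degree satisfies $d\gg\ln^2n$, and the gradient enclosures are tight. Then an average of a bounded number of mean value forms on nested boxes reaches the roof value, up to any fixed fraction of $B$. Exceeding the roof value by a fixed fraction of $B$ takes $e^{\Omega(d)}$ first order evaluations, on every instance. In this regime a substantially better bound of moderate cost needs a different kind of information.

The constants make Theorem 2 an asymptotic statement, and no numerical study is reported here. We have not determined the best form of the first term of $\varepsilon_N$, nor the limit for gradient enclosures with nonsymmetric overestimation of first order.
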